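# The Optimal Rate of Disjunction for Polynomial-Size Inlining of Constraint and Ontology Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEX-programs let an answer set program consult external sources, possibly recursively. Inlining replaces an external atom by ordinary rules that behave like it in every surrounding program. The known general encoding spends one disjunctive rule per input atom and can be exponentially large. We determine how much disjunction a ground inlining of polynomial size needs. We do so for every source that tests a fixed finite-domain constraint problem for unsatisfiability, and for every fixed instance query or Boolean union of conjunctive queries over an $\mathcal{ALC}$ ontology. Each such source has a constant $\kappa$ such that, over $n$ individuals, $\kappa n+o(n)$ binary disjunctive rules suffice and $\kappa n-o(n)$ are necessary. We give a formula for $\kappa$ in terms of Körner entropy and local consistency. The constant is zero exactly for Datalog-definable sources. It is $\log_2(q/2)$ for non-$q$-colourability, and it is $1$ for parity equations, although these are solvable in polynomial time. The lower bound uses no complexity assumption, and it allows arbitrary auxiliary atoms, negation and an order on the individuals.

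## 1 Introduction

HEX-programs add *external atoms* to answer set programming (ASP). An external atom hands part of the current interpretation to a source, such as an ontology reasoner or a constraint solver. The answer may feed back into the atom's own input. Since calls to the source are costly, one would like to compile the atom into ordinary rules. This is called *inlining*.

Heymans et al. (2010) inline description logics whose queries can be rewritten to Datalog, and they need no disjunction. Redl (2018) inlines arbitrary sources, using one rule per support set and one disjunctive rule per input atom. Disjunction has a price, because it makes checking an answer set coNP-complete. Redl shows by a complexity argument that head-cycles cannot be avoided in general. That argument concerns nonmonotonic sources, presupposes that the polynomial hierarchy does not collapse, and gives no quantity. For a given ontology or constraint language, it leaves open whether disjunction is needed, and how much.

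We answer this question **up to lower-order terms for ground inlinings of polynomial size**. The sources we treat test a fixed finite-domain constraint problem for unsatisfiability, or answer a fixed instance query or Boolean union of conjunctive queries over an $\mathcal{ALC}$ ontology. As in Redl's work, an inlining must be correct in all surrounding programs, including those that use the source recursively.

One method turns out to be optimal for all these sources. It uses disjunction to choose a *list* of admissible values for every individual, and then tests local consistency by definite rules. Longer lists are cheaper to choose, but local consistency is conclusive only for certain families of lists. The best balance is an entropy $\kappa$, which we call the *disjunction rate* of the source.

The **main contributions** are

1. **an inlining of polynomial size with $\kappa n+o(n)$ binary disjunctive rules** over $n$ individuals, which preserves answer sets one-to-one;
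2. **an unconditional matching lower bound** for all inlinings of polynomial size;
3. **a dichotomy**: Datalog-definable sources need no disjunction, and all other sources of the above kinds need a linear amount at polynomial size; and
4. **exact rates** for graph colouring and for all two-valued constraint languages.

By item 3, Datalog-rewritability is exactly the limit of polynomial disjunction-free inlining for these ontologies. The main new tool is a covering lemma for sets of assignments (Lemma 4). It shows that any small inlining implicitly chooses lists.

Section 2 fixes notation, and the rest is organized as follows.

- Section 3 defines the rate and states the main theorem and its consequences.
- Section 4 gives the encoding.
- Section 5 derives the lower bound.
- Section 6 passes from constraints to conjunctive queries over ontologies.
- Section 7 compares with earlier work and concludes.
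- Appendix A contains the proofs.

## 2 Preliminaries

Logarithms are to base 2, and $[n]=\{1,\dots,n\}$. Monotone circuits consist of binary AND and OR gates and constants.

**HEX-Programs.** A ground HEX-program is a finite set of rules

$$a_1\vee\dots\vee a_k\leftarrow b_1,\dots,b_l,\ \mathit{not}\ b_{l+1},\dots,\mathit{not}\ b_m .$$

The head atoms $a_i$ form the set $H(r)$ and are ordinary atoms. Each $b_j$ is ordinary or external. The truth value of an external atom under a set $Y$ of ordinary atoms depends only on which of its *input atoms* are in $Y$.

The reduct $fP^Y$ consists of the rules of $P$ whose bodies are true under $Y$. The set $Y$ is an *answer set* if it is a minimal model of $fP^Y$ (Faber et al. 2011). A program is *ordinary* if it has no external atoms. An ordinary program is *normal* if no rule has more than one head atom.

**Inlinings.** Let $e$ be an external atom with a finite set $I$ of input atoms, and let $h\notin I$ be an atom. Positive occurrences of $e$ can be routed through a rule $h\leftarrow e$, so we study this rule. The atoms in $V=I\cup\{h\}$ are *visible*. All other atoms of a program that replaces the rule are *hidden*.

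**Definition 1 (Inlining).** An ordinary ground program $G$ is an *inlining* of $e$ if the following holds for every HEX-program $R$ that neither contains nor reads hidden atoms of $G$. Deleting the hidden atoms from the answer sets of $G\cup R$ yields exactly the answer sets of $\{h\leftarrow e\}\cup R$. The inlining is *one-to-one* if this deletion is always injective.

We call $R$ a *context*. The size $\|G\|$ is the number of atom occurrences in $G$. The *amount of disjunction* is

$$\mathrm{dis}(G)=\sum_{r\in G,\ H(r)\neq\emptyset}\log|H(r)| .$$

If all disjunctive rules have two head atoms, this is their number. Choices made by normal rules cost nothing.

**Constraint Sources.** Fix a signature with finitely many predicates and constants. Let $I_n$ be the set of atoms whose arguments are constants or *individuals* from $[n]$. An *instance* is a subset of some $I_n$.

A *template* is a nonempty finite structure $B$ over the signature. An assignment $x\in B^n$ *satisfies* an atom if the atom holds in $B$ when each individual $i$ is read as $x_i$.

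A *constraint source* $Q$ is given by finitely many templates. We put $Q(X)=1$ if no assignment into any of them satisfies all atoms of $X$, and $Q(X)=0$ otherwise. The associated external atom $e_n$ has the input atoms $I_n$ and is true under $Y$ iff $Q(Y\cap I_n)=1$. It is monotone.

Examples are non-$q$-colourability and unsatisfiability of parity equations $u\oplus v\oplus w=b$. Further examples are DL-atoms: entailment of an assertion $A(c)$ from a fixed $\mathcal{ALC}$ ontology and an ABox over a fixed signature is a constraint source with the constant $c$ (Bienvenu et al. 2014).

**Local Consistency.** A *list* is a nonempty subset of a template $B$. A *box* is a product $L_1\times\dots\times L_n$ of lists, which are called its *sides*. A *$k$-strategy* for an instance $X$ in this box is a nonempty set $\mathcal P$ of partial maps $\alpha$ from $[n]$ to $B$, each defined on at most $k$ individuals, such that:

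1. $\alpha(i)\in L_i$ on the domain of $\alpha$, and $\alpha$ satisfies every atom of $X$ whose individuals all lie in that domain;
2. $\mathcal P$ is closed under restrictions; and
3. every $\alpha\in\mathcal P$ defined on fewer than $k$ individuals extends in $\mathcal P$ to any further individual.

If the box contains a satisfying assignment, then its restrictions form a $k$-strategy.

## 3 The Disjunction Rate of a Source

### 3.1 Observations

The following example shows three ways to spend disjunction.

**Example 1.** The textbook saturation encoding of non-3-colourability chooses a colour for each node. It has $n$ ternary disjunctions, so $\mathrm{dis}=n\log3\approx1.585n$.

We can instead choose between the lists $\{r\}$ and $\{g,b\}$. With at most two colours per node, a 3-strategy exists only if a colouring does, and the absence of a strategy can be derived by definite rules. This brings the amount down to $n$.

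Finally, a random box with two-element sides contains a given colouring with probability $(2/3)^n$. So about $(3/2)^n$ boxes cover all colourings, and naming one of them takes about $0.585n$ bits.

We will see that no inlining of polynomial size improves on the last rate.

### 3.2 The Main Theorem

A *list family* on $B$ is a set of lists that contains all singletons and is closed under nonempty subsets.

**Definition 2 (Tame Family).** A list family $\mathcal L$ on a template of $Q$ is *tame* if there is a $k$ such that $Q(X)=0$ whenever an instance $X$ has a $k$-strategy in a box with sides from $\mathcal L$.

The family of singletons is always tame. For a probability distribution $\pi$ on $\mathcal L$ and $b\in B$, let $\pi[b]=\sum_{L\ni b}\pi(L)$.

**Definition 3 (Disjunction Rate).** For a distribution $\mu$ on $B$, let

$$K(\mathcal L,\mu)=\min_\pi\sum_{b\in B}\mu(b)\log\frac1{\pi[b]},$$

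where terms with $\mu(b)=0$ are omitted. The *disjunction rate* of $Q$ is

$$\kappa(Q)=\max_B\ \sup_\mu\ \min_{\mathcal L\text{ tame}}K(\mathcal L,\mu),$$

where $B$ ranges over the templates of $Q$. If there are none, the rate is $0$.

The quantity $K$ is the entropy of Körner (1973), in the form given by Csiszár et al. (1990). Intuitively, it is the number of bits per individual needed to name a box from $\mathcal L$ that contains an assignment with value frequencies $\mu$.

**Theorem 1.** Let $Q$ be a constraint source and $\kappa=\kappa(Q)$.

(a) The atoms $e_n$ have one-to-one inlinings of size $n^{O(1)}$ with at most $\kappa n+O(n\log\log n/\log n)$ disjunctive rules, all of the form $z\vee\bar z\leftarrow$. If $\kappa=0$, no disjunctive rule is needed.

(b) For all $C$ and $\varepsilon>0$ and all sufficiently large $n$, every inlining $G$ of $e_n$ with $\|G\|\le n^C$ satisfies $\mathrm{dis}(G)\ge(\kappa-\varepsilon)n$.

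In both parts, a separate program may be chosen for each $n$. Part (b) does not require the inlining to be one-to-one. The theorem also shows that $\kappa$ does not depend on the templates chosen to describe $Q$.

### 3.3 Consequences

**Corollary 1.** We have $\kappa(Q)=0$ iff $Q$ is definable in Datalog. Otherwise $\kappa(Q)\ge\log\frac q{q-1}$, where $q$ is the size of the largest template.

**Corollary 2.**

(i) For $q\ge3$, non-$q$-colourability has rate $\log(q/2)$.

(ii) A source given by a two-element template has rate $1$ unless it is definable in Datalog.

Parity equations are not Datalog-definable (Feder and Vardi 1998). They therefore need $n-o(n)$ binary disjunctions at polynomial size, although they form a monotone polynomial-time source. For this source, much larger programs do not help either.

**Corollary 3.** There is a $\delta>0$ such that, for every $\varepsilon>0$ and all large $n$, every inlining $G$ of the parity equation source with $\|G\|\le2^{n^\delta}$ has $\mathrm{dis}(G)\ge(1-\varepsilon)n$.

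## 4 Inlining with Few Disjunctions

### 4.1 Encoding in Disjunctive ASP

Let $M$ be a monotone circuit with inputs $I$ and $z_1,\bar z_1,\dots,z_m,\bar z_m$. For a set $X$ of atoms and $z\in\{0,1\}^m$, let $M(X,z)$ be its value on $X\cap I$ when each $\bar z_j$ is the complement of $z_j$. Suppose that

$$X\models e\quad\text{iff}\quad M(X,z)=1\text{ for all }z. \tag{1}$$

A monotone circuit can be written as definite rules with a new atom for each gate. We write $M[a,z;u]$ for such a copy of $M$ with the indicated inputs and the output atom $u$. Likewise, $\mathit{LE}[c,z;\mathit{le}]$ is a copy of a monotone circuit of size $O(m+1)$ that reads the $c_j,\bar c_j,z_j,\bar z_j$ and tests $c\le z$ lexicographically.

The program $G_M$ has the following rules, for all $a\in I$ and $j\in[m]$:

$$a'\leftarrow\mathit{not}\ a;\quad a^*\leftarrow\mathit{not}\ a';\quad c_j\leftarrow\mathit{not}\ \bar c_j;\quad\bar c_j\leftarrow\mathit{not}\ c_j \tag{2}$$

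$$M[a^*,c;t];\quad\bar t\leftarrow\mathit{not}\ t \tag{3}$$

$$z_j\vee\bar z_j\leftarrow;\quad z_j\leftarrow w;\quad\bar z_j\leftarrow w \tag{4}$$

$$M[a,z;u];\quad M[a^*,z;v];\quad\mathit{LE}[c,z;\mathit{le}] \tag{5}$$

$$w\leftarrow t,u,\mathit{le};\quad w\leftarrow\bar t,v;\quad w\leftarrow\bar t,\mathit{le};\quad h\leftarrow t,w \tag{6}$$

$$\leftarrow\mathit{not}\ w \tag{7}$$

The atoms $a^*$ record the input of the candidate answer set and keep their values in the reduct. Rules (2) and (3) guess a vector $c$ and evaluate $M$ on it. The remaining rules use saturation (Eiter and Gottlob 1995).

If $e$ is false, the saturation verifies that $c$ is the least witness of this. If $e$ is true, it verifies that $c=0$ and that there is no witness. In that case it also allows $h$ to be dropped from exactly those smaller models that falsify $e$. The same $m$ disjunctions serve all these purposes.

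**Proposition 1.** If (1) holds, then $G_M$ is a one-to-one inlining of $e$. It has $m$ disjunctive rules and size $O(|M|+|I|+m+1)$.

### 4.2 Compressing the Guess

We let $z$ be a short name for a box.

**Lemma 1.** Let $Q$ have at least one template. For some $m\le\kappa(Q)n+O(n\log\log n/\log n)$, there is a Boolean circuit of size $n^{O(1)}$ that maps each $z\in\{0,1\}^m$ to a template $B$ and a box in $B^n$ whose sides belong to one tame family. For every template $B$, the boxes obtained cover $B^n$.

Theorem 1(a) follows by letting $M(X,z)$ test that $X$ has no $k$-strategy in the box named by $z$.

## 5 The Lower Bound

### 5.1 From Inlinings to Monotone Circuits

An inlining can use negation freely to construct a candidate answer set. However, a recursive context can make many different inputs lead to the same candidate. The inlining must then tell them apart in a single reduct, where negation is no longer available.

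**Lemma 2.** Let $e$ be monotone and true under $I$, and let $f(X)$ be its truth value under $X\subseteq I$. Suppose that one of the following holds:

(i) $G$ is an inlining of $e$; or

(ii) $G$ meets the one-to-one condition of Definition 1 for the contexts $\{a\leftarrow h\mid a\in I\}\cup X$, where $X\subseteq I$ is a set of facts.

Then $f$ is a conjunction of at most $2^{\mathrm{dis}(G)}$ functions, each with a monotone circuit of size $O(\|G\|^2)$.

This lemma is the only property of $G$ that we use. So Theorem 1(b) also holds under (ii), which involves only definite contexts.

### 5.2 What One Small Circuit Can Reject

For $x\in B^n$, let $D_x\subseteq I_n$ be the set of all atoms that $x$ satisfies. Then $Q(D_x)=0$, so one of the circuits from Lemma 2 rejects $D_x$. For a circuit $g$, put

$$S(g)=\{x\in B^n\mid g(D_x)=0\}.$$

We will show that no small circuit can account for many assignments.

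A *pattern* $P$ is a partial map from $[n]$ to lists. A set $S\subseteq B^n$ *shatters* $P$ if every choice of values $y_i\in P(i)$, for $i\in\mathrm{dom}\,P$, is the restriction of a member of $S$.

**Lemma 3.** Let $\mathcal L$ be a list family on $B$ that is not tame, and let $C$ be a constant. The following holds for all large $m$ and all $n$. Let $g$ be a monotone circuit on $I_n$ with $g\ge Q$. If $S(g)$ shatters a pattern that assigns each $L\in\mathcal L$ to at least $m$ coordinates, then $g$ has more than $m^C$ gates.

The proof uses the approximation method (Razborov 1985; Alon and Boppana 1987).

A set may shatter different lists in different regions, whereas Lemma 3 needs all lists in one pattern. The next lemma provides this.

**Lemma 4 (Covering Lemma).** For every $q$ and $\varepsilon>0$ there is a $\delta>0$ such that the following holds for $|B|=q$ and all large $n$. Every $S\subseteq B^n$ can be covered by at most $2^{\varepsilon n}$ boxes with the following property. For each of the boxes, $S$ shatters a pattern in which every list that occurs at least $\varepsilon n$ times as a side of the box is assigned to at least $\delta n$ coordinates.

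Together, the two lemmas show that $S(g)$ is essentially covered by few boxes from tame families. It remains to count. The *type* of $x\in B^n$ is its distribution of values, and $\mathbf H$ denotes Shannon entropy.

**Lemma 5.** A box with sides from $\mathcal L$ contains at most $2^{n(\mathbf H(\nu)-K(\mathcal L,\nu))}$ assignments of type $\nu$.

There are about $2^{n\mathbf H(\nu)}$ assignments of type $\nu$. For a suitable $\nu$, about $2^{\kappa n}$ circuits are therefore needed, which gives Theorem 1(b).

## 6 Conjunctive Queries over Ontologies

Boolean unions of conjunctive queries over $\mathcal{ALC}$ ontologies are expressible in monadic disjunctive Datalog (Bienvenu et al. 2014). They need not be constraint sources. We use the translation of Feder and Vardi (1998), as stated in Theorems 3.2 and 3.3 of Feier et al. (2019).

For every Boolean monadic disjunctive Datalog query $Q$, the translation gives a number $\ell$ and a constraint source $Q'$ without constants. Each predicate $p$ of $Q'$ stands for a conjunction $\varphi_p$ of atoms over the signature of $Q$, without quantified variables. Let $\mathrm{agg}(X)$ consist of the atoms $p(\vec a)$ such that $X$ satisfies $\varphi_p(\vec a)$. Let $\exp(J)$ consist of the conjuncts of all $\varphi_p(\vec a)$ with $p(\vec a)\in J$. Then:

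- **(F1)** $Q(X)=Q'(\mathrm{agg}(X))$ for all $X$;
- **(F2)** $Q(\exp(J))\ge Q'(J)$ for all $J$, with equality if $J$ has girth greater than $\ell$.

Here a cycle is a cyclic sequence of distinct atoms in which consecutive atoms share an individual and each atom is entered and left at different positions. The girth is the least length of a cycle.

**Theorem 2.** Let $Q$ be a Boolean monadic disjunctive Datalog query. Both parts of Theorem 1 hold for the external atoms defined by $Q$, with $\kappa=\kappa(Q')$. Moreover, $\kappa=0$ iff $Q$ is definable in Datalog.

The upper bound follows from (F1). For the lower bound, we restrict all inputs to a fixed random instance of high girth. This instance is still dense enough to embed hard instances into every large set of coordinates.

## 7 Discussion and Conclusion

**Related Work.** Alviano et al. (2015) use saturation to rewrite recursive aggregates, and Redl (2018) uses it for arbitrary sources. Neither bounds from below the amount of disjunction that a given source needs. Our correctness proof for $G_M$ compares projected models of reducts, as Eiter et al. (2005) do for program correspondence.

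Monotone circuits are an established tool for ruling out disjunction-free definitions. Afrati et al. (1995) and Feder and Vardi (1998) apply them to Datalog, Cuenca Grau et al. (2013) to ontologies, and Bessiere et al. (2009) to clausal decompositions of propagators. Cavalar and Oliveira (2023) classify the monotone complexity of two-valued constraint problems. Lemma 3 is a bound of this known kind, and the lifting theorem of Garg et al. (2020) gives a general connection between width and monotone circuit size. These results concern a single circuit. Theorem 1 concerns conjunctions of exponentially many small circuits and determines the exponent.

Lemma 4 belongs to the family of Sauer–Shelah lemmas for larger alphabets (Karpovsky and Milman 1978). The idea of using the number of shattered sets as a potential is taken from Alon et al. (2021). We weight this potential to obtain joint shattering of linear size. Paturi et al. (2000) use shattering against depth-three circuits.

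The two-colour lists of Example 1 are a known device in exact algorithms; see Beigel and Eppstein (2005). Their faster algorithm does not contradict Corollary 2, because it branches depending on the graph. The case distinction in a fixed reduct cannot do so.

**Conclusion and Outlook.** For constraint sources and the ontology queries considered here, an inlining of polynomial size needs $\kappa n\pm o(n)$ bits of disjunction. Choosing lists and then testing local consistency attains this rate.

The theorem measures programs and is not a lower bound on the running time of solvers. It also relies on recursive contexts. If the input does not depend on $h$, every polynomial-time source can be evaluated by stratified rules.

Whether $\kappa=0$ is decidable, by Corollary 1, Theorem 2 and the known tests for Datalog-rewritability (Bienvenu et al. 2014; Mottet et al. 2021). We do not know whether $\kappa$ itself is computable, since tameness is a bounded-width question about a promise problem. We also leave open whether Corollary 3 extends to all sources, and what the rate is for nonmonotonic sources.

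## Appendix A Proofs

### Proof of Proposition 1

Write $G=G_M$. Call a model $W$ of $G$ *lean* if $fG^W$ has no model $Z\subsetneq W$ with $Z\cap V=W\cap V$. We prove the following for every $Y\subseteq V$.

> $(*)$ If $Y\not\models h\leftarrow e$, then no lean model has visible part $Y$. Otherwise exactly one lean model $W$ has visible part $Y$. The visible parts of the models $Z\subseteq W$ of $fG^W$ are then exactly the $X\subseteq Y$ that satisfy $f\{h\leftarrow e\}^Y$.

This suffices. Let $R$ be a context, $Y$ a set of non-hidden atoms and $A$ a set of hidden atoms. Put $W=(Y\cap V)\cup A$. Then $Y\cup A$ is an answer set of $G\cup R$ iff

- $Y\models R$ and $W$ is a lean model of $G$, and
- there is no model $X\subsetneq Y$ of $fR^Y$ such that $X\cap V$ is the visible part of a model $Z\subseteq W$ of $fG^W$.

By $(*)$, this holds for exactly one $A$ if $Y$ is an answer set of $\{h\leftarrow e\}\cup R$, and for none otherwise.

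*The candidates.* Let $G_1$ consist of rules (2) and (3), and fix $Y\subseteq V$. The answer sets of $G_1$ with the facts $Y$ are the sets $Y\cup N_c$, one for each $c\in\{0,1\}^m$. Here $N_c$ contains $a^*$ iff $a\in Y$. It contains $t$ if $M(Y,c)=1$ and $\bar t$ otherwise.

Let $W$ be lean with visible part $Y$. On subsets of $W$, the reduct $fG_1^W$ acts as a definite program with no visible atoms in positive bodies. Delete from $W$ all hidden atoms of $G_1$ outside the least model of this program. The result still satisfies $fG^W$, since the heads of the other rules are untouched. By leanness nothing was deleted, so $W$ agrees with some $N_c$ on the hidden atoms of $G_1$.

By (7), $w\in W$. Let $W_c$ be the closure of $Y\cup N_c\cup\{w\}$ under the definite rules in (4)–(6), omitting the rule for $h$. It is a model of $G$ iff $t\notin N_c$ or $h\in Y$. This condition holds because $W$ is a model. Since $W_c\subseteq W$, leanness gives $W=W_c$.

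*Their reducts.* Suppose $W_c$ is a model. A set $Z\subseteq W_c$ satisfies $fG^{W_c}$ iff it contains $N_c$ and satisfies (4)–(6). We distinguish two kinds of such models.

Models with $w\in Z$ have as visible parts all $X\subseteq Y$, subject only to $h\in X$ if $t\in N_c$. Such a model with visible part $Y$ equals $W_c$.

A model with $w\notin Z$ contains the literals of some $z\in\{0,1\}^m$, and $w$ is not derivable from them together with $N_c$ and $Z\cap V$. Conversely, any $z$ from which $w$ is not derivable gives such a model, by closing under (5). Hence such a model with visible part $X\subseteq Y$ exists iff some $z$ satisfies

- $M(X,z)=0$ or $z<c$, in case $t\in N_c$;
- $M(Y,z)=0$ and $z<c$, in case $t\notin N_c$.

If $Y\models e$, then $t\in N_c$ for all $c$, so $h\in Y$ is necessary. Given $h\in Y$, the model $W_c$ is lean iff $c=0$. Its reduct admits exactly the visible parts $X\subseteq Y$ with $h\in X$ or $X\not\models e$.

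If $Y\not\models e$, then $W_c$ is a lean model iff $c$ is the least vector with $M(Y,c)=0$. Its reduct admits all $X\subseteq Y$. This proves $(*)$. The size bound is immediate. ∎

### Proof of Lemma 1

Fix a template $B$ of size $q$ and a type $\nu$ of assignments in $B^n$. Choose a tame family $\mathcal L$ and a distribution $\pi_0$ on it with $\sum_b\nu(b)\log(1/\pi_0[b])\le\kappa$. Let $\pi$ draw from $\pi_0$ with probability $1-1/n$, and a uniform singleton otherwise. Then $\pi[b]\ge1/(qn)$ for all $b$. For $n\ge2$, every $x$ of type $\nu$ satisfies

$$\sum_i\log\frac1{\pi[x_i]}\le\kappa n+2. \tag{8}$$

Split $[n]$ into $\lceil n/r\rceil$ blocks of length at most $r=\lceil\log n\rceil$. For each block, draw a sequence of independent boxes whose sides are independent with distribution $\pi$. Each box contains a given word $y$ on the block with probability $p(y)=\prod_i\pi[y_i]$.

The probability that $y$ is missed by the first $\lceil(1+r\ln q)/p(y)\rceil$ boxes is less than $q^{-r}$. There are at most $q^r$ words, so we can fix a sequence for which no word is missed.

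Encode $y$ by the index of the first box that contains it. The index has $\log(1/p(y))+O(\log r)$ bits. This is $O(\log^2n)$, so its length fits into a preceding field of $O(\log\log n)$ bits.

Encode $x$ by a header of $O(\log n)$ bits naming $B$ and $\nu$, followed by the codes of its blocks. By (8), the total length is at most $\kappa n+O(n\log\log n/\log n)$. Pad all codes to a common length $m$.

There are polynomially many headers. For each header and block, at most $q^r=n^{O(1)}$ indices are used. A circuit of polynomial size can therefore decode by table lookup. On strings that it cannot decode, it returns a fixed box with singleton sides. ∎

### Proof of Theorem 1(a)

If $Q$ has no template, the fact $h\leftarrow$ is an inlining. Otherwise, choose one $k$ that witnesses tameness for all of the finitely many tame families.

The absence of a $k$-strategy can be tested by repeatedly deleting partial maps:

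- First delete those that leave their lists or falsify an atom of $X$.
- Then delete a map whenever one of its restrictions is deleted.
- Also delete a map with fewer than $k$ arguments whenever all its extensions to some individual are deleted.

There is no strategy iff the empty map is eventually deleted. Polynomially many rounds suffice, and the process is monotone in $X$ and in the bits stating $b\notin L_i$.

Let $M(X,z)$ apply this test to the template and box named by $z$ in Lemma 1. By De Morgan's laws, the decoder can be made monotone in the $z_j$ and $\bar z_j$. If $Q(X)=1$, tameness gives $M(X,z)=1$ for all $z$. If $Q(X)=0$, some box contains a satisfying assignment, so $M(X,z)=0$ for its name. Thus (1) holds, and Proposition 1 applies.

Suppose now that the *full* family, consisting of all lists, is not tame on some template $B$. Then all lists in tame families on $B$ have at most $|B|-1$ elements. In general, if all lists of $\mathcal L$ have at most $s$ elements, then $\sum_b\pi[b]\le s$. For uniform $\mu$, Jensen's inequality then gives

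$$K(\mathcal L,\mu)\ge\log(|B|/s). \tag{9}$$

So $\kappa>0$. Conversely, $K$ vanishes on the full family. Hence $\kappa=0$ iff the full family is tame on every template. In this case we take $m=0$ and let $M$ test that no template $B$ admits a $k$-strategy in $B^n$. ∎

### Proof of Lemma 2

We first find a model $W\supseteq V$ of $G$ such that, for all $X\subseteq I$,

$$f(X)=0\quad\text{iff}\quad fG^W\text{ has a model }Z\text{ with }X\subseteq Z\subseteq W\text{ and }h\notin Z. \tag{10}$$

*Case (i).* For a family $\mathcal F$ of proper subsets of $V$, let $R_{\mathcal F}$ contain the rule $\bigvee(V\setminus U)\leftarrow U$ for each $U\subsetneq V$ outside $\mathcal F$. Its models within $V$ are $V$ and the members of $\mathcal F$. It equals its reduct with respect to every superset of $V$.

Take $\mathcal F=\{X\subseteq I\mid f(X)=1\}$. Then $V$ is an answer set of $\{h\leftarrow e\}\cup R_{\mathcal F}$. Let $W$ be an answer set of $G\cup R_{\mathcal F}$ that projects to $V$. By minimality, no model $Z\subsetneq W$ of $fG^W$ has its visible part in $\mathcal F\cup\{V\}$. Since $f$ is monotone, this proves the "if" direction of (10).

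If $f(X)=0$, then $V$ is not an answer set of $\{h\leftarrow e\}\cup R_{\{X\}}$. So $W$ is a model, but not an answer set, of $G\cup R_{\{X\}}$. Some model $Z\subsetneq W$ of $fG^W$ thus has visible part $X$ or $V$, and $V$ has just been excluded.

*Case (ii).* Let $T=\{a\leftarrow h\mid a\in I\}$. The set $V$ is an answer set of $\{h\leftarrow e\}\cup T\cup X$ iff $f(X)=1$. Let $W$ be the unique answer set of $G\cup T\cup I$ that projects to $V$.

If $f(X)=1$, then some answer set of $G\cup T\cup X$ projects to $V$. It remains an answer set when all of $I$ is added as facts, so it equals $W$. Its minimality excludes any $Z$ as in (10).

If $f(X)=0$, then the reduct of $G\cup T\cup X$ with respect to $W$ has a model $Z\subsetneq W$. If $h\in Z$, then $I\subseteq Z$, which contradicts the choice of $W$. This proves (10).

*The circuits.* Every rule of $fG^W$ has a head atom in $W$, and its negative body is true in all subsets of $W$. A *selection* $\theta$ keeps one such head atom in each rule and deletes the negative bodies. There are at most $2^{\mathrm{dis}(G)}$ selections, and each is a definite program. A subset of $W$ satisfies $fG^W$ iff it satisfies some selection.

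Let $g_\theta(X)=1$ iff $h$ belongs to the least model of $\theta\cup X$. This least model is contained in $W$, so (10) gives $f=\bigwedge_\theta g_\theta$. The least model is reached after at most $\|G\|$ rounds, each computed by $O(\|G\|)$ monotone gates. ∎

### Proof of Lemma 3

Let $q=|B|$. Choose $k\ge\max(C,1)$ at least as large as all arities. As $\mathcal L$ is not tame, there is an instance $A$ on a set $U$ of individuals with $Q(A)=1$ and with a $k$-strategy $\mathcal P$ for some lists $L_u\in\mathcal L$. These objects do not depend on $m$ or $n$.

Give each $u\in U$ a *cloud* of $m'=\lfloor m/|U|\rfloor$ coordinates to which the shattered pattern assigns $L_u$. Choose the clouds disjoint. A *placement* is a set of coordinates from the clouds that meets each cloud at most once. We identify it with the corresponding partial map on $U$.

A *copy* of an atom of $A$ is its image under a placement defined on exactly its individuals. Set all inputs of $g$ other than copies to $0$. We use two random tests.

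- For a uniform total placement $\tau$, the instance $\tau(A)$ is isomorphic to $A$. So $g(\tau(A))=1$.
- Let $y$ give each coordinate in the cloud of $u$ an independent uniform value in $L_u$. Let $N_y$ be the set of copies that $y$ satisfies. By shattering, $N_y\subseteq D_x$ for some $x\in S(g)$. So $g(N_y)=0$.

Say that $y$ *fits* a placement $\rho$ if $y\circ\rho\in\mathcal P$. If $|\rho|\le k$, this has probability at least $q^{-k}$.

Put $t=\lceil\log^2m\rceil$ and $F=(k+1)!\,t^k$. An *approximator* is a family of at most $F$ placements, each of size at most $k$. It *accepts* $\tau$ if $\tau$ contains a member. It *accepts* $y$ if $y$ fits a member. We assign approximators to gates so that, outside of certain error events:

- if the gate is true on $\tau(A)$, its approximator accepts $\tau$; and
- if its approximator accepts $y$, the gate is true on $N_y$.

An input copy receives the family containing only its placement. The constants $0$ and $1$ receive $\emptyset$ and $\{\emptyset\}$. Both conditions then hold without error.

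At an OR gate, take the union of the two families. At an AND gate, take all unions of one member from each family that are placements, and discard those of size greater than $k$. The second condition is preserved because $\mathcal P$ is closed under restrictions. The first can fail only if $\tau$ contains a discarded placement, which has probability at most $F^2(m')^{-k-1}$.

Next, reduce the family until it has at most $F$ members. If it has more, then more than $k!\,t^k$ members have the same size. By the sunflower lemma (Erdős and Rado 1960), $t$ of them have the same pairwise intersection $\rho_0$. Replace these $t$ members by $\rho_0$. This preserves the first condition.

The second condition can fail only if $y$ fits $\rho_0$ but none of the $t$ members. Condition on values of $y$ on $\rho_0$ that fit. By the extension property of $\mathcal P$, each member is then fitted with probability at least $q^{-k}$. These events are independent, since the members are disjoint outside $\rho_0$. The error probability is thus at most $\exp(-tq^{-k})$. There are at most $2F^2$ replacements per gate.

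Suppose $g$ has at most $m^C$ gates. The total error probabilities of the two tests are at most

$$m^CF^2(m')^{-k-1}\qquad\text{and}\qquad2m^CF^2\exp(-tq^{-k}).$$

Both tend to $0$ as $m$ grows. By the first bound, the output approximator accepts some $\tau$, so it is nonempty. It therefore accepts $y$ with probability at least $q^{-k}$. By the second bound, $g(N_y)=1$ for some $y$, a contradiction. ∎

### Proof of Lemma 4

Put $\Lambda=2^q$ and $\gamma=1/(128q\Lambda)$. Let $0<\lambda\le1/(128\Lambda^2)$ be a constant to be chosen below. For $S'\subseteq B^n$, define

$$\Phi(S')=\sum_{P\text{ shattered by }S'}\lambda^{|\mathrm{dom}\,P|}.$$

Then $\Phi(\emptyset)=0$, and $1\le\Phi(S')\le(1+\Lambda\lambda)^n$ for nonempty $S'$.

*The boxes.* Let $S'\ne\emptyset$, and write $S'_{i,b}=\{x\in S'\mid x_i=b\}$. Define

$$L_i(S')=\{b\in B\mid\Phi(S'_{i,b})>(1-\gamma)\Phi(S')\},\qquad\mathrm{Box}(S')=\prod_iL_i(S').$$

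Given $x\in S$, start with $S'=S$. While some coordinate $i$ has $x_i\notin L_i(S')$, replace $S'$ by $S'_{i,x_i}$. Each step multiplies $\Phi$ by at most $1-\gamma$. We always have $x\in S'$, and so $\Phi(S')\ge1$. The process therefore stops after at most $\vartheta n$ steps, where $\vartheta=\Lambda\lambda/\gamma$.

Thus $S$ is covered by the nonempty boxes $\mathrm{Box}(S')$, where $S'$ arises from $S$ by fixing at most $\vartheta n$ coordinates. For $\vartheta<1$, there are at most $(3q/\vartheta)^{\vartheta n}$ such sets. Choose $\lambda$ so small that this is at most $2^{\varepsilon n}$.

*The pattern.* Fix one of these sets $S'$ and write $L_i=L_i(S')$. Draw a pattern $P$ shattered by $S'$ with probability $\lambda^{|\mathrm{dom}\,P|}/\Phi(S')$.

Deleting coordinates from a shattered pattern leaves a shattered pattern. So, for every list $L$ and all $i\ne j$,

$$\Pr[P(i)=L]\le\lambda,\qquad\Pr[P(i)=P(j)=L]\le\lambda^2. \tag{11}$$

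In particular, $\Pr[i\in\mathrm{dom}\,P]\le\Lambda\lambda$.

For $b\in L_i$, the set $S'_{i,b}$ shatters $P$ with probability greater than $1-\gamma$. Put $\beta=q\gamma+\Lambda\lambda\le1/(64\Lambda)$. With probability at least $1-\beta$, the pattern $P$ is undefined at $i$ and is shattered by $S'_{i,b}$ for every $b\in L_i$. In that event, $S'$ shatters $P\cup\{i\mapsto L_i\}$. This extension is injective and multiplies the weight by $\lambda$. Hence

$$\Pr[P(i)=L_i]\ge(1-\beta)\lambda. \tag{12}$$

Let $L$ be a list such that $J=\{i\mid L_i=L\}$ has at least $\varepsilon n$ elements. Let $N_L$ count the $i\in J$ with $P(i)=L$. By (11) and (12),

$$\mathbb E N_L\ge(1-\beta)\lambda|J|,\qquad\mathrm{Var}\,N_L\le\lambda|J|+2\beta\lambda^2|J|^2.$$

For large $n$, Chebyshev's inequality gives

$$\Pr\bigl[N_L<\lambda|J|/2\bigr]\le\frac{16}{\lambda|J|}+32\beta<\frac1\Lambda.$$

There are fewer than $\Lambda$ lists. So some $P$ has $N_L\ge\lambda\varepsilon n/2$ for all these lists simultaneously. It is shattered by $S\supseteq S'$, and we take $\delta=\lambda\varepsilon/2$. ∎

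### Proof of Lemma 5

Assume that the box contains an assignment of type $\nu$. Let $x$ be uniform among these assignments, and let $i\in[n]$ be uniform and independent of $x$. Then $b=x_i$ has distribution $\nu$. The side $L=L_i$ has some distribution $\pi$ on $\mathcal L$, and always $b\in L$. We have

$$\mathbf H(x)\le n\,\mathbf H(b\mid i)\le n\,\mathbf H(b\mid L)=n\bigl(\mathbf H(\nu)-\mathbf I(b;L)\bigr),$$

where $\mathbf I$ is mutual information.

Given $b$, the distribution of $L$ is supported on a set of $\pi$-measure $\pi[b]$. Its relative entropy with respect to $\pi$ is therefore at least $\log(1/\pi[b])$. Averaging over $b$ gives $\mathbf I(b;L)\ge K(\mathcal L,\nu)$. ∎

### Proof of Theorem 1(b)

Assume $\kappa>0$. Then some family is not tame, so $Q$ is true on some instance. Identifying all individuals of that instance shows that $Q(I_n)=1$. Thus Lemma 2 applies.

Fix a small $\eta>0$. Choose a template $B$, of size $q$, and a distribution $\mu$ such that $K(\mathcal L,\mu)\ge\kappa-\eta$ for all tame $\mathcal L$. For large $n$, there is a type $\nu$ with

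$$\nu(b)\ge(1-\eta)\mu(b)+\frac\eta{2q}\qquad\text{for all }b\in B.$$

All terms in the definition of $K$ are nonnegative. Hence $K(\mathcal L,\nu)\ge\kappa':=(1-\eta)(\kappa-\eta)$ for all tame $\mathcal L$.

Fix $\varepsilon_0>0$ with $2^q\varepsilon_0<\eta/(2q)$. Let $g$ be one of the circuits from Lemma 2. It satisfies $g\ge Q$ and has $O(n^{2C})$ gates. Apply Lemma 4 to $S(g)$ with $\varepsilon_0$, and consider a box of the cover that contains an assignment of type $\nu$.

Call a side *frequent* if it occurs at least $\varepsilon_0n$ times. At most $2^q\varepsilon_0n$ coordinates have other sides. Each value occurs more often than that in an assignment of type $\nu$, so each value belongs to a frequent side. The nonempty subsets of frequent sides therefore form a list family $\mathcal L$.

Take the pattern from Lemma 4. Divide the coordinates of each frequent side into $2^q$ groups, and shrink their lists to the different subsets of that side. This gives a pattern shattered by $S(g)$ that assigns each member of $\mathcal L$ to $\Omega(n)$ coordinates. There are only finitely many list families. So for large $n$, Lemma 3 with exponent $2C+1$ shows that $\mathcal L$ is tame.

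Split the sides that are not frequent into singletons. This divides the box into at most $q^{2^q\varepsilon_0n}$ boxes with sides from $\mathcal L$. By Lemma 5, the number of assignments of type $\nu$ in $S(g)$ is at most

$$2^{\varepsilon_0n}\cdot q^{2^q\varepsilon_0n}\cdot2^{n(\mathbf H(\nu)-\kappa')}.$$

There are at least $(n+1)^{-q}2^{n\mathbf H(\nu)}$ assignments of type $\nu$. Each lies in $S(g)$ for one of the at most $2^{\mathrm{dis}(G)}$ circuits. Therefore

$$\mathrm{dis}(G)\ge(\kappa'-\varepsilon_0-2^q\varepsilon_0\log q)\,n-q\log(n+1).$$

Taking $\eta$ and then $\varepsilon_0$ small enough proves the claim. ∎

### Proof of Corollary 1

We showed in the proof of Theorem 1(a) that $\kappa=0$ iff all full families are tame. Otherwise (9) gives the stated bound.

For each template $B$ and each $k$, there is a Datalog program that accepts every instance without a $k$-strategy in $B^n$, and accepts only instances unsatisfiable in $B$ (Feder and Vardi 1998; Kolaitis and Vardi 2000). If all full families are tame, the conjunction of these programs for a suitable $k$ defines $Q$.

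Conversely, unrolling a Datalog program for $Q$ gives monotone circuits of polynomial size. Proposition 1 with $m=0$ turns them into normal inlinings of polynomial size. Theorem 1(b) then gives $\kappa=0$. ∎

### Proof of Corollary 2

(i) We first show that the lists with at most two colours form a tame family. Given a 3-strategy $\mathcal P$, colour the nodes one at a time, keeping all restrictions to at most two nodes in $\mathcal P$. Suppose a new node could not be coloured. Each of its at most two colours would be excluded by at most one earlier node. The restriction to these earlier nodes would then have no extension in $\mathcal P$, which is impossible.

The uniform distribution on two-element lists has $\pi[b]=2/q$ for all $b$. So $\kappa\le\log(q/2)$.

For every $k$ and $q\ge3$, there is a graph that is not $q$-colourable but has a $k$-strategy for three colours (Atserias and Dalmau 2022). So no tame family contains a list with three elements, and (9) gives $\kappa\ge\log(q/2)$.

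(ii) The uniform distribution on singletons gives $\kappa\le1$. If the source is not Datalog-definable, Corollary 1 gives $\kappa\ge1$. ∎

### Proof of Corollary 3

The size of $G$ enters the proof of Theorem 1(b) only to exclude shattering of a family that is not tame. Here this can only be the full family.

Suppose $S(g)$ shatters $m=\Omega(n)$ coordinates with the list $\{0,1\}$. Restrict $g$ to equations on these coordinates. It accepts all unsatisfiable systems, because $g\ge Q$. It rejects all satisfiable ones, because each is contained in some $D_x$ with $x\in S(g)$.

Monotone circuits for unsatisfiability of three-variable parity equations on $m$ variables have size $2^{m^{\Omega(1)}}$ (Göös et al. 2019). For small $\delta$, this exceeds the bound $O(2^{2n^\delta})$ from Lemma 2. The rest of the proof is unchanged. ∎

### Proof of Theorem 2

The map $\mathrm{agg}$ has monotone circuits of polynomial size and introduces no individuals. By (F1), composing it with the circuit $M$ for $Q'$ and applying Proposition 1 proves the upper bound.

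For the lower bound, assume $\kappa>0$. Let $I'_n$ be the set of input atoms of $Q'$. Then $Q'(I'_n)=1$, so (F2) and monotonicity give $Q(I_n)=1$. Thus Lemma 2 applies to $Q$.

*A sparse instance.* We claim that there is a $\zeta>0$ such that, for large $n$, some $E\subseteq I'_n$ of girth greater than $\ell$ has the following property. For each $r$-ary predicate $p$ and all pairwise disjoint sets $U_1,\dots,U_r$ of at least $n^{1-\zeta}$ individuals, $E$ contains an atom $p(u_1,\dots,u_r)$ with $u_j\in U_j$ for all $j$.

The proof is the usual deletion argument, also used by Feder and Vardi. Put all atoms of arity at most one into $E$; they lie on no cycle. Let $\xi=1/(2\ell)$, where we may assume $\ell\ge1$. Include each atom with $r\ge2$ distinct arguments independently with probability $n^{1-r+\xi}$.

The expected number of cycles of length at most $\ell$ is $O(n^{\ell\xi})=O(\sqrt n)$. So with high probability there are fewer than $n$ of them.

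Choose $\zeta$ with $r\zeta\le\xi/2$ for all arities $r$. Each of the $2^{O(n)}$ choices of $p,U_1,\dots,U_r$ with $r\ge2$ then has at least $n^{1+\xi/2}$ atoms in expectation. By the Chernoff bound, with high probability all of them have more than $n$ atoms. Deleting one atom from each short cycle proves the claim.

*The counting argument.* Let $B$ be a template of $Q'$. For $x\in B^n$, let $E_x$ be the set of atoms of $E$ that $x$ satisfies. By (F2), $Q(\exp(E_x))=0$. We repeat the proof of Theorem 1(b) with

$$S(g)=\{x\mid g(\exp(E_x))=0\}.$$

Only the appeal to Lemma 3 needs a new justification. So suppose that $S(g)$ shatters a pattern with $\Omega(n)$ coordinates for every list of a family $\mathcal L$ that is not tame for $Q'$.

Put $m=\lfloor n^{\zeta/2}\rfloor$ and $d=m|\mathcal L|$. Give the individuals $i\in[d]$ lists $L_i$, using each member of $\mathcal L$ exactly $m$ times. Choose disjoint sets $W_i$ of $\Omega(n^{1-\zeta/2})$ coordinates to which the pattern assigns $L_i$.

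For $J\subseteq I'_d$, let $\hat J$ consist of the atoms $p(u_1,\dots,u_r)\in E$ for which some $p(i_1,\dots,i_r)\in J$ has $u_j\in W_{i_j}$ for all $j$. Define $g'(J)=g(\exp(\hat J))$. This function has a monotone circuit of size $n^{O(1)}$, which is $m^{O(1)}$.

We first show that $g'\ge Q'$. Suppose an assignment into some template satisfies $\hat J$. Give each $i$ a most frequent value on $W_i$. For an atom $p(i_1,\dots,i_r)\in J$ and large $n$, we can choose pairwise disjoint sets $U_j\subseteq W_{i_j}$ of at least $n^{1-\zeta}$ coordinates that carry these values. By the claim, $\hat J$ has a $p$-atom on these sets. So the chosen values satisfy $p(i_1,\dots,i_r)$. Hence $Q'(J)=1$ implies $Q'(\hat J)=1$. By (F2) and $g\ge Q$, this implies $g'(J)=1$.

Next, let $y\in L_1\times\dots\times L_d$, and let $J$ be the set of all atoms in $I'_d$ that $y$ satisfies. By shattering, some $x\in S(g)$ has the constant value $y_i$ on each $W_i$. Then $\hat J\subseteq E_x$, so $g'(J)=0$.

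Thus $g'$ meets the hypotheses of Lemma 3 for $Q'$, with the pattern $i\mapsto L_i$. For large $n$, this contradicts its size. The lower bound follows.

*Datalog.* If $\kappa=0$, then $Q'$ is Datalog-definable by Corollary 1, and so is $Q$ by (F1). If $Q$ is Datalog-definable, Proposition 1 gives normal inlinings of polynomial size, and the lower bound forces $\kappa=0$. ∎
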